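# A Merit-Order Loss Price for Exact Conic Relaxation of Robust Dispatch with a Controller on Every Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—Conic relaxations of robust dispatch can replace spinning reserve with line losses that do not physically occur. Lin, Li, and Leung proposed to prevent this by pricing losses above every reserve offer. We show that their rule is insufficient as stated, and replace it with a merit-order threshold computed by maximum flows. Whenever this threshold is finite, it is at most theirs, and it can be arbitrarily smaller. The result covers meshed networks with variable voltages, fixed real and reactive loads, apparent power limits, and must-run generation. It assumes a phase-shifting controller of sufficient voltage range on every line, no line charging, unrestricted reactive power at generators, and no forced export at other buses. In this setting, dispatch is NP-hard below the worst-case threshold, even with one generator. We also give linear constraints that ensure alternating-current feasibility throughout the uncertainty set, even when losses are not priced.**

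## I. Introduction

Robust dispatch schedules generation and spinning reserve so that every renewable output in a given set can be balanced. With alternating-current (AC) power flows, this optimal power flow (OPF) problem is non-convex, and is commonly relaxed to a second-order cone program (SOCP) [1], [2]. The relaxation lets a line dissipate more power than its flow requires, so it may understate the need for reserve.

Lin, Li, and Leung [1] address this by pricing losses in networks with power flow controllers (PFCs) and routers. They assume feasibility and a bound on the line angles. Their main theorem states that the relaxed master problem is exact if the loss price exceeds all up- and down-reserve prices:
$$c_{ll}>\max_i\max\{c_{Ui},c_{Di}\}.$$
Their second theorem states that a loss weight $c_e>1$ makes the feasibility-check subproblem exact. Section V gives counterexamples to both statements as printed, so a valid improvement needs different hypotheses.

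The established exactness conditions do not supply them. Farivar and Low [3] treat meshed networks with phase shifters, but allow real and reactive loads to grow without bound. Two-sided real power limits are handled at fixed voltage magnitudes in [4] for trees. Sojoudi, Fattahi, and Lavaei [5] handle them for single-commodity flows on general graphs, and their decomposition along congested lines is the closest precedent for our argument. Gan and Low [6] treat direct-current networks without forced exports. The AC results in [7], [8] and the recent ones in [9], [10] concern radial networks. In particular, Liu and Paolone [9] use a loss penalty to certify a whole region of power exchanges.

We use the voltage freedom of the PFCs to treat real and reactive power together on any topology. Except for Theorem 4, the results below assume a PFC of sufficient range on every line, no line charging, and no forced export at buses without generators. As in [1], the reactive output of generators is unrestricted. The contributions are as follows:

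- We prove that inexactness requires a real power surplus that is system-wide or trapped behind saturated lines. This gives a threshold $c^\star$ that, when finite, is at most $\max_i\max\{c_{Di},c_{Ui}-\mu_i\}$, where $\mu_i$ is the least marginal generation cost (Theorem 1). We also prove a valid version of the subproblem theorem (Theorem 2).
- We give a convex restriction whose optimal dispatch is AC feasible for every renewable realization, even at $c_{ll}=0$ (Theorem 3).
- For arbitrary PFC placement, we prove a similar result on cone tightness when every bus has a generator, no line rating binds, and the angle condition of [1] is strict (Theorem 4).
- We give a necessary condition on the loss price, and prove NP-hardness below the worst-case threshold (Theorem 5).

## II. System Model

Let $(\mathcal N,\mathcal E)$ be a connected network with generator buses $\mathcal N_G$. Line $e=(i,k)$ has impedance $z_e=r_e+\mathrm jx_e$ with $r_e,x_e>0$, and rating $\bar S_e>0$. Line charging is neglected except in Section IV-E.

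The bus voltage $V_i$ and the terminal voltage $V_{ik}$ of the line at Bus $i$ satisfy
$$0<U_i^-\le |V_i|\le U_i^+,\qquad (1-\gamma_{ik})|V_i|\le |V_{ik}|\le(1+\gamma_{ik})|V_i|. \tag{1}$$
A terminal without a PFC has $\gamma_{ik}=0$ and $V_{ik}=V_i$. A terminal with a PFC has $0<\gamma_{ik}<1$ and a free phase. In [1], a PFC is introduced as a bounded series voltage, but the angle condition of every loop containing a PFC is then dropped. We adopt this latter convention.

At both ends of each line,
$$S_{ik}=P_{ik}+\mathrm jQ_{ik}=V_{ik}(V_{ik}-V_{ki})^*/z_e^*,\qquad |S_{ik}|\le\bar S_e. \tag{2}$$
The bus injection is $P_i+\mathrm jQ_i:=\sum_kS_{ik}$, and the total loss is $P_{ll}:=\sum_iP_i$.

The renewable output $w$ lies in a polytope $\mathcal W$, and the real load $P_L$ is fixed. The injection $Q_i$ is unrestricted for $i\in\mathcal N_G$. Elsewhere,
$$q_i^-(w)\le Q_i\le q_i^+(w),\qquad i\notin\mathcal N_G. \tag{3}$$
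The affine functions $q_i^\pm$ account for the reactive load, the renewable power factor, and any compensator. They coincide at a bus without compensation.

## III. Robust Optimal Power Flow

A pre-dispatch $\mathbf X=(P_G,R_U,R_D)$ consists of outputs and reserves satisfying
$$P_{Gi}^-\le P_{Gi}-R_{Di},\quad P_{Gi}+R_{Ui}\le P_{Gi}^+,\quad 0\le R_{Ui}\le\rho_{Ui},\quad 0\le R_{Di}\le\rho_{Di}. \tag{4}$$
Here $\rho_{Ui},\rho_{Di}$ are the ramping limits, and $P_{Gi}^\pm$ include the effect of ramping from the current output. All generator quantities are zero outside $\mathcal N_G$.

A re-dispatch $p$ for $w$ satisfies
$$P=p+w-P_L,\qquad P_G-R_D\le p\le P_G+R_U, \tag{5}$$
with $p=P_G$ at the forecast $w^0$. We call $\mathbf X$ *robustly AC feasible* if (1)–(3) and (5) have a solution for every $w\in\mathcal W$.

Given distinct scenarios $w^0,\dots,w^H\in\mathcal W$, the *master problem* chooses $\mathbf X$ and one re-dispatch per scenario to minimize
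$$\sum_{i\in\mathcal N_G}\big(C_i(P_{Gi})+c_{Ui}R_{Ui}+c_{Di}R_{Di}\big)+c_{ll}\sum_{h=0}^HP_{ll}^h. \tag{6}$$
All prices are non-negative. Each $C_i$ is continuous and convex, with slopes at least $\mu_i\ge0$ on $[P_{Gi}^-,P_{Gi}^+]$.

For fixed $\mathbf X$ and $w$, the *inner subproblem* replaces the equation in (5) by $P=p+w-P_L+\sigma$, and minimizes
$$\sum_i|\sigma_i|+c_eP_{ll}. \tag{7}$$

## IV. Solution Approach

### A. Second-Order Cone Programming Relaxation

Let $M_i$, $M_{ik}$, and $\ell_e$ stand for the squared magnitudes of the bus voltage, terminal voltage, and line current. A *relaxed point* satisfies the squared form of (1), the ratings in (2), the bounds (3), and
$$S_{ik}+S_{ki}=z_e\ell_e, \tag{8a}$$
$$M_{ik}-M_{ki}=\operatorname{Re}\big(z_e^*(S_{ik}-S_{ki})\big), \tag{8b}$$
$$|S_{ik}|^2\le M_{ik}\ell_e. \tag{8c}$$
The substitution $W_{ik}=M_{ik}-z_e^*S_{ik}$ turns (8c) into the cone $|W_{ik}|^2\le M_{ik}M_{ki}$ used in [1]. We also impose the standard current bound
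$$\ell_e\le\bar\ell_e:=\frac{\bar S_e^2}{\min\{(1-\gamma_{ik})U_i^-,\,(1-\gamma_{ki})U_k^-\}^2}, \tag{9}$$
which every AC solution satisfies. Theorem 1 shows when it can be omitted.

Equations (8a) and (8b) imply
$$M_{ik}\ell_e-|S_{ik}|^2=M_{ki}\ell_e-|S_{ki}|^2. \tag{10}$$
A line is *exact* if this common value is zero. A solution is exact if all its lines are.

### B. Location of Fictitious Losses

Put $\bar M_{ik}:=((1+\gamma_{ik})U_i^+)^2$ and $m_{ik}:=((1-\gamma_{ik})U_i^+)^2$.

**Assumption 1.** *For both orientations of every line, $\bar M_{ik}-m_{ki}\ge2|z_e|\bar S_e$.*

**Assumption 2.** *For all $i\notin\mathcal N_G$ and $w\in\mathcal W$, $q_i^-(w)\le0$.*

**Assumption 3.** *For all $i\notin\mathcal N_G$ and $w\in\mathcal W$, $w_i\le P_{Li}$.*

Assumption 1 is a sizing rule, and it forces at least one PFC on each line. With a common upper voltage limit $U$, it reads $|z_e|\bar S_e\le2\gamma U^2$ for two PFCs of range $\gamma$. For a single PFC, it reads $|z_e|\bar S_e\le(\gamma-\gamma^2/2)U^2$.

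Assumptions 2 and 3 allow forced exports only at generator buses. An exporting renewable plant therefore needs unrestricted reactive support. Its bus is then placed in $\mathcal N_G$, possibly with $P_{Gi}^\pm=0$.

We first eliminate the voltages. A *state* for $w$ is a vector $(S,\ell)$ satisfying (3), (8a), (9), and, at both ends of every line,
$$|S_{ik}|^2\le\bar M_{ik}\ell_e, \tag{11a}$$
$$|S_{ik}|\le\bar S_e. \tag{11b}$$
The states form a compact convex set. A line is *loose* if (11a) is strict at both ends, and *saturated* if (11b) is an equality at some end. Assumption 1 gives
$$2|z_e|\bar S_e<\bar M_{ik},\qquad\text{and}\qquad \ell_e<\bar\ell_e\ \text{ if $e$ is not loose}. \tag{12}$$

**Lemma 1.** *Under Assumption 1, every relaxed point gives a state in which its inexact lines are loose. Conversely, every state extends to a relaxed point. An exact relaxed point, or a state without loose lines, is realized by AC voltages satisfying* (1)–(3).

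*Proof:* The first claim follows from (10) and $M_{ik}\le\bar M_{ik}$.

Given a state, let $D$ be the right side of (8b), so that $|D|\le2|z_e|\bar S_e$. Set
$$M_i=(U_i^+)^2,\qquad M_{ik}=\min\{\bar M_{ik},\bar M_{ki}+D\},\qquad M_{ki}=M_{ik}-D.$$
One terminal is at its upper limit, and the other is within its range by Assumption 1. At the former terminal, (11a) shows that the value in (10) is non-negative. This gives a relaxed point. If the line is not loose, that value is also non-positive, so the line is exact.

For an exact line, take $V_{ik}=\sqrt{M_{ik}}$, $I=(S_{ik}/V_{ik})^*$, and $V_{ki}=V_{ik}-z_eI$. By (8), these reproduce $\ell_e$, $M_{ki}$, and both flows. Give every bus phase zero. Each line has at most one terminal without a PFC, and its two voltages can be rotated together to give that terminal phase zero. ∎

Next we assign a real power capacity to each line. Delete the generator buses, and let $K_e$ be the remaining component that contains an end of $e$. It is empty if both ends are generator buses. Let $\mathcal E_e$ consist of $e$ and all lines touching $K_e$. With $(a)_+:=\max\{a,0\}$, define
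$$G_e:=\sum_{i\in K_e}\max_{w\in\mathcal W}\big(-q_i^-(w)\big)+\sum_{f\in\mathcal E_e}x_f\bar\ell_f,\qquad F_e:=\Big(\sqrt{(\bar S_e^2-G_e^2)_+}-r_e\bar\ell_e\Big)_+. \tag{13}$$
Thus $F_e$ is the rating after allowance for nearby reactive demand and losses. It can be zero if $K_e$ is large.

Write $\partial A$ for the lines with exactly one end in $A$. A vector $b$ is *absorbable* if
$$\sum_{i\in A}b_i\le\sum_{e\in\partial A}F_e\qquad\text{for all }A\subseteq\mathcal N. \tag{14}$$
By Gale's theorem [11], this holds if and only if there is a flow $y_{ik}=-y_{ki}$ with $|y_{ik}|\le F_e$ and $\sum_ky_{ik}\ge b_i$. One maximum flow computation decides it. Every $b\le0$ is absorbable.

A state with injections $P\ge b$ is *$b$-minimal* if no state for the same $w$ has injections $P'\ne P$ with $b\le P'\le P$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $b_i\le0$ for $i\notin\mathcal N_G$. If a $b$-minimal state has a loose line, then there is a nonempty connected set $A$ such that $P_i=b_i$ on $A$, every line of $\partial A$ is saturated, and $A$ violates* (14).

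The proof starts from the loss-reducing perturbation of [3]. Since the loads cannot absorb the released power, we return its real and reactive parts along separate paths.

*Proof:* Let $\Phi$ be the convex set of states with the given real injections. By averaging finitely many of them, choose $s^\circ\in\Phi$ at which every inequality in (11) that is strict somewhere in $\Phi$ is strict. This state is $b$-minimal and has a loose line $e$. A line saturated at $s^\circ$ is saturated throughout $\Phi$, so it suffices to work at $s^\circ$.

Call a line *open* if all four of its inequalities in (11) are strict at $s^\circ$. By construction:

(∗) A line whose four inequalities are strict at some state of $\Phi$ is open.

Draw a *real arc* $u\to v$ on a line if $P_{vu}<0$, which implies $P_{uv}>0$. Draw a *reactive arc* $u\to v$ if $Q_{vu}<0$. To *cancel* $t\in\mathbb C$ on $u\to v$, subtract $t$ from $S_{uv}$ and add it to $S_{vu}$. This preserves (8a). Cancelling along a walk lowers the injection at its start by $t$, raises that at its end by $t$, and changes no other injection.

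For small $t>0$, cancelling $t$ on a real arc, or $\mathrm jt$ on a reactive arc, moves a nonzero coordinate of each terminal flow toward zero. It therefore makes all four inequalities strict. On an open line, any sufficiently small complex cancellation is allowed. Paths below may have length zero.

*Step 1: Reactive sources.* Suppose $Q_{uv}>0$. Let $B$ be the set of buses from which $u$ is reachable by reactive arcs. No reactive arc enters $B$, so every line of $\partial B$ has non-negative reactive flow at its inner terminal. Each internal line $f$ contributes $x_f\ell_f\ge0$ to $\sum_{i\in B}Q_i$. The line $(u,v)$ contributes a positive amount, whether it is internal or not.

Hence a reactive path leads to $u$ from a bus with $Q_i>0$. By Assumption 2, that injection can be lowered slightly.

*Step 2: On a line $f$ that is not open, both reactive flows have magnitude at most $G_f$.* If both are non-negative, they are at most $x_f\bar\ell_f\le G_f$. Otherwise $f$ carries a reactive arc $u\to v$. Let $B$ now be the set reachable from $v$ by reactive arcs.

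If $u\in B$, cancel around a cycle through $f$. If $B$ contains a generator bus, cancel along a walk from the source of Step 1, through $f$, to that bus. Either operation stays in $\Phi$ and contradicts (∗). Thus $u\notin B$ and $B\subseteq K_f$.

No reactive arc leaves $B$. Every line $f'$ touching $B$ therefore contributes at most $x_{f'}\bar\ell_{f'}$ to the reactive injection of $B$, while $f$ contributes $x_f\ell_f-Q_{uv}$. Hence
$$\sum_{i\in B}q_i^-(w)\le\sum_{i\in B}Q_i\le\sum_{f'\in\mathcal E_f}x_{f'}\bar\ell_{f'}-Q_{uv}.$$
It follows that $|Q_{vu}|\le Q_{uv}\le G_f$.

*Step 3: Choice of $A$.* Since $\ell_e>0$, the loose line has an end $a$ with positive real flow and an end $a'$ with positive reactive flow. Form a digraph from the real arcs and both orientations of every open line. Choose a strongly connected component $A$ that has no entering arc and from which $a$ is reachable.

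No line of $\partial A$ is open, and each has non-negative real flow at its inner terminal. Every arc inside $A$ lies on a directed cycle. Cancelling a small real amount around this cycle shows, by (∗), that the line carrying the arc is open. Thus $A$ is connected by open lines.

If $|A|>1$, an open line inside $A$ has positive loss. If $|A|=1$, its bus is either $a$ or the tail of a real arc. In both cases,
$$\sum_{i\in A}P_i>0. \tag{15}$$

*Step 4: $P_i=b_i$ on $A$.* For $i\in A$ and small $\varepsilon>0$, define a *release to $i$* as follows:

1. Lower $\ell_e$ by $\varepsilon$, the real flow of $e$ at $a$ by $r_e\varepsilon$, and its reactive flow at $a'$ by $x_e\varepsilon$.
2. Cancel $r_e\varepsilon$ along a directed path from $i$ to $a$.
3. Cancel $\mathrm jx_e\varepsilon$ along the reactive path to $a'$ given by Step 1.

On lines that are not open, every changed flow coordinate moves toward zero, even if the paths overlap. The only current that changes is $\ell_e$, and $e$ is loose. The result is therefore a state.

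Its only change in real injection is a decrease of $r_e\varepsilon$ at $i$. Minimality gives $P_i=b_i$. By (15), some $g\in A$ has $b_g>0$, so $g\in\mathcal N_G$.

*Step 5: Every line of $\partial A$ is saturated.* Suppose $f=(i,k)\in\partial A$, with $i\in A$, is unsaturated. It is not open, so it is not loose. Thus $f\ne e$, and $\ell_f<\bar\ell_f$ by (12).

For small $t>0$, raise $\ell_f$ by $t$ and $S_{ik}$ by $z_ft$. Cancel $\mathrm jx_ft$ along an open path from $i$ to $g$. Then perform a release to $i$ with $r_e\varepsilon=r_ft$. The real injections are unchanged, and $g$ supplies the extra reactive power.

At $t=0$, the derivative of $|S_{ik}|^2-\bar M_{ik}\ell_f$ is at most $2|z_f|\bar S_f-\bar M_{ik}<0$. The derivative of $|S_{ki}|^2-\bar M_{ki}\ell_f$ is at most $-\bar M_{ki}<0$. Any cancellation passing through $f$ only lowers these derivatives. The ratings of $f$ remain strict, and the other lines remain feasible as in Step 4. We obtain a state of $\Phi$ that contradicts (∗).

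*Step 6: The cut.* Let $f=(i,k)\in\partial A$ with $i\in A$ and $F_f>0$. By Steps 2 and 5, the real flow at a saturated end of $f$ has magnitude at least $F_f+r_f\bar\ell_f$.

If this end is $i$, then $P_{ik}>F_f$, because $P_{ik}\ge0$. If it is $k$, then $P_{ki}=r_f\ell_f-P_{ik}\le r_f\bar\ell_f$ forces $P_{ki}\le-F_f-r_f\bar\ell_f$. Again $P_{ik}>F_f$.

Now $\sum_{i\in A}b_i$ equals the internal losses plus the outgoing real flows. It exceeds $\sum_{f\in\partial A}F_f$ if some $F_f$ in this sum is positive. Otherwise the same conclusion follows from (15). ∎

### C. Exactness of SOCP Relaxation

Call Generator $i$ *responsive* in Scenario $h\ge1$ if $c_{ll}>c_{Di}$, and in Scenario 0 if $c_{ll}>c_{Ui}-\mu_i$. Table I defines its *floor* $\underline p_i^h$, together with an upper bound $\hat p_i^h$ on the floor that does not depend on $\mathbf X$.

**TABLE I. Generator Floors**

| Case | $\underline p_i^h$ | $\hat p_i^h$ |
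|---|---|---|
| $h\ge1$, responsive | $\max\{P_{Gi}^-,P_{Gi}-\rho_{Di}\}$ | $\max\{P_{Gi}^-,P_{Gi}^+-\rho_{Di}\}$ |
| $h\ge1$, otherwise | $P_{Gi}-R_{Di}$ | $P_{Gi}^+$ |
| $h=0$, responsive | $\max\{P_{Gi}^-,P_{Gi}+R_{Ui}-\rho_{Ui}\}$ | $\max\{P_{Gi}^-,P_{Gi}^+-\rho_{Ui}\}$ |
| $h=0$, otherwise | $P_{Gi}$ | $P_{Gi}^+$ |

Put $b^h:=\underline p^h+w^h-P_L$, and define
$$c^\star:=\inf\{c_{ll}>0:\ \hat p^h+w^h-P_L\text{ is absorbable for }h=0,\dots,H\}, \tag{16}$$
with $\inf\emptyset=\infty$. As $c_{ll}$ rises, generators become responsive in merit order and $\hat p^h$ decreases. A binary search over the prices therefore finds $c^\star$ with $O((H+1)\log(|\mathcal N_G|+1))$ maximum flow computations.

**Lemma 3.** *Consider an optimal solution of the relaxed master problem. Suppose $c_{ll}>0$, or $h=0$. No relaxed point for $w^h$ has injections $P^h-\delta$ with $\delta\ne0$ and $0\le\delta\le p^h-\underline p^h$.*

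*Proof:* Substituting such a point lowers the loss by $\sum_i\delta_i$.

For $h\ge1$, replace $R_{Di}$ by $\max\{R_{Di},P_{Gi}-p_i^h+\delta_i\}$. This increases the reserve of a responsive generator by at most $\delta_i$, and leaves the other reserves unchanged. The floors ensure (4), and the other scenarios remain feasible. Each responsive generator changes the cost by at most $(c_{Di}-c_{ll})\delta_i$. Each other generator changes it by $-c_{ll}\delta_i$. The total is negative.

For $h=0$, only responsive generators can have $\delta_i>0$. Replace $(P_{Gi},R_{Ui},R_{Di})$ by
$$\big(P_{Gi}-\delta_i,\ R_{Ui}+\delta_i,\ (R_{Di}-\delta_i)_+\big). \tag{17}$$
This satisfies (4), and the new re-dispatch interval contains the old one. The cost changes by at most $\sum_i(c_{Ui}-\mu_i-c_{ll})\delta_i<0$. Both cases contradict optimality. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and $c_{ll}>0$.*

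*(a) Suppose an optimal solution of the relaxed master problem is inexact in Scenario $h$. Then there is a connected set $A$ whose generators are all at their floors, whose boundary lines are all saturated, and for which*
$$\sum_{i\in A}\big(\underline p_i^h+w_i^h-P_{Li}\big)>\sum_{e\in\partial A}F_e.$$

*(b) If $c_{ll}>c^\star$, every optimal solution is exact and gives a global optimum of the AC master problem. If $c^\star$ is finite, then*
$$c^\star\le\max_{i\in\mathcal N_G}\max\{c_{Di},\,c_{Ui}-\mu_i\}. \tag{18}$$

*(c) If the AC master problem is feasible, (b) also holds with* (9) *omitted from the relaxation.*

*Proof:* By Lemmas 1 and 3, the state of Scenario $h$ is $b^h$-minimal. Assumption 3 gives $b_i^h\le0$ outside $\mathcal N_G$. An inexact line is loose, so Lemma 2 proves (a).

If $c_{ll}>c^\star$, every $b^h$ is absorbable, because $\underline p^h\le\hat p^h$. By Lemma 2, no optimal solution has a loose line. Lemma 1 then gives an AC solution of the same cost, which is globally optimal. Above the right side of (18), all generators are responsive and $\hat p^h$ no longer changes. This proves (b).

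For (c), the relaxation with (9) is feasible and compact, so it has an optimum $Y$. No line of $Y$ is loose, and (9) is inactive by (12). By convexity, $Y$ remains optimal without (9). Suppose another optimum $Y'$ of that problem had an inexact line. For small $t>0$, the point $(1-t)Y+tY'$ would be optimal, satisfy (9), and have a loose line. This was excluded above. ∎

If the ramping limits are at least $P_{Gi}^+-P_{Gi}^-$, then $c^\star$ is finite precisely when all the must-run injections $P_G^-+w^h-P_L$ are absorbable. With tighter ramping limits, (16) can be conservative or infinite. Part (a) still applies in that case.

**Theorem 2.** *Under Assumptions 1 and 2, if $c_e>1$, every optimal solution of the relaxed inner subproblem is exact, for every $\mathbf X$ and $w\in\mathcal W$.*

*Proof:* Let $P$ be the optimal injections, and put $b_i=\min\{P_i,0\}$. A state with injections $P-\delta$, where $0\ne\delta\ge0$, extends to a relaxed point with slack $\sigma-\delta$. This changes (7) by at most $(1-c_e)\sum_i\delta_i<0$. The optimal state is therefore $b$-minimal. Since $b\le0$ is absorbable, Lemma 2 excludes loose lines. ∎

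### D. Feasibility over the Whole Uncertainty Set

The AC feasible set is non-convex, so exactness at the vertices of $\mathcal W$ does not by itself certify the points between them. We close this gap with auxiliary lossless flows, a device used for radial networks in [7], [8].

**Theorem 3.** *Let Assumptions 1–3 hold, let $c_{ll}\ge0$, and let the scenarios include all vertices of $\mathcal W$. Add to the relaxed master problem the requirements that $b^0$ be absorbable and that*
$$P_G-R_D+w-P_L\quad\text{be absorbable at every vertex $w$ of $\mathcal W$}. \tag{19}$$
*These can be written as linear constraints. Every optimal pre-dispatch of the resulting convex problem is robustly AC feasible.*

*Proof:* Use the flow form of (14). Each component of $b^0$ is a maximum of affine functions of $\mathbf X$, so all the added constraints are linear.

The change (17) leaves $b^0$ unchanged and does not increase $P_G-R_D$. It therefore preserves the added constraints, and Lemma 3 remains valid for $h=0$. Lemmas 1 and 2 give an AC solution at the forecast with $p=P_G$.

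Write any other $w\in\mathcal W$ as a convex combination of vertices. The same combination of their states is a state for $w$, with injections $P$ satisfying (5). The vector $b=P_G-R_D+w-P_L$ is absorbable by (19) and convexity, and is non-positive outside $\mathcal N_G$.

Among the states for $w$ with $b\le P'\le P$, choose one minimizing $\sum_iP_i'$. It is $b$-minimal, so it has no loose line by Lemma 2. It satisfies (5), and Lemma 1 realizes it by AC voltages. ∎

The last minimization is one SOCP, which computes the re-dispatch once $w$ is observed. The added constraints are a restriction, and they may exclude some robustly feasible decisions.

### E. Arbitrary Placement of Controllers

We now drop Assumption 1 and the bound (9). We allow line charging and the linearized loop equations of [1]. These equations have the form $\sum\operatorname{Im}W_{ik}/\omega_e=0$ around specified oriented loops, with fixed weights $\omega_e>0$.

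**Theorem 4.** *In this relaxation, let $\mathcal N_G=\mathcal N$ and $c_{ll}>0$. Suppose that, in Scenario $h$ of an optimal solution, no rating is attained and every line has $W_{ik}\ne0$ and $|\arg W_{ik}|<\arctan(x_e/r_e)$. If a line is inexact in this scenario, then all generators are at their floors and $\sum_ib_i^h>0$.*

*Proof:* Fix all squared voltage magnitudes, and put $\theta_{ik}=\arg W_{ik}$. The real flows are
$$P_{ik}=\big(r_e(M_{ik}-\operatorname{Re}W_{ik})+x_e\operatorname{Im}W_{ik}\big)/|z_e|^2.$$
For small $\phi\in\mathbb R^{\mathcal N}$, rotate each $W_{ik}$ so that its imaginary part increases by $\omega_e(\phi_i-\phi_k)$. This is possible because $\operatorname{Re}W_{ik}>0$. On one inexact line, also add a small real number $t$ to $W_{ik}$. These changes preserve the cones, ratings, and loop equations. The reactive injections are unrestricted.

The derivative of $P$ with respect to $\phi$ is given by
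$$(J\phi)_i=\sum_k\frac{\omega_e(x_e+r_e\tan\theta_{ik})}{|z_e|^2}(\phi_i-\phi_k).$$
All weights are positive, so $J$ is the Laplacian of a strongly connected digraph. By the Perron–Frobenius theorem, its range is a hyperplane with a strictly positive normal. The derivative with respect to $t$ is nonzero and non-positive, so it lies outside this hyperplane.

By the implicit function theorem, $(\phi,t)\mapsto P$ covers a neighborhood of $P^h$. Lemma 3 does not depend on the network constraints, so it forces $p^h=\underline p^h$. Finally, $\sum_ib_i^h=P_{ll}^h>0$, because an inexact line has $\ell_e>0$. ∎

Theorem 4 concerns the cones only. With linearized loop equations, tight cones need not yield AC voltages [12].

### F. Lower Bounds on the Loss Price

**Theorem 5.** *(a) Under Assumption 1, consider an exact optimum of the relaxed master problem with $R_{Di}>0$. Suppose this reserve is fully used in exactly $n$ scenarios, and Bus $i$ has an unsaturated line in each of them. Then $nc_{ll}\ge c_{Di}$.*

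*(b) Fix non-negative rational $c_U,c_D,\mu$ and a rational $c_{ll}$ with $0<c_{ll}<\max\{c_D,c_U-\mu\}$. Solving the AC master problem exactly is NP-hard. This holds on star networks with one generator of cost $\mu P_G$ and two scenarios, under Assumptions 1–3 and with $c^\star<\infty$.*

Thus, in the setting of (a), an accepted down-reserve offer that is exhausted in a single scenario is a lower bound on the loss price. Part (b) shows that (18) is sharp in the worst case. Its proof follows the idea of the star reduction in [13].

*Proof:* (a) An exact unsaturated line $f=(i,k)$ has $\ell_f<\bar\ell_f$. In each of the $n$ scenarios, raise $\ell_f$ by $t/r_f$ and $S_{ik}$ by $z_ft/r_f$ on such a line. For small $t>0$, the result is a state by (12), and it extends to a relaxed point. The output $p_i^h$ rises by $t$, so $R_{Di}$ can be lowered by $t$. The cost changes by $(nc_{ll}-c_{Di})t$, which must be non-negative.

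(b) Scale the positive numbers of a PARTITION instance to sum to $0.1$, and append $0.55$ and $0.35$. The resulting numbers $a_k$ sum to one. A subset summing to $0.6$ must contain $0.55$ and omit $0.35$. Such a subset therefore exists if and only if the original instance is solvable.

Build a star with all bus voltage magnitudes equal to one. Only the hub terminals have PFCs, each with $\gamma=1/2$.

- The hub has real load $0.8$ and no reactive load.
- One leaf has the generator, the renewable source, and a unit real load. The generator has range $[0,3]$ and $\rho_U=\rho_D=3$. Its line has impedance $(1+\mathrm j)/10$ and rating one.
- For each $a_k$, a further leaf has zero real injection and reactive injection $q_k\in[-a_k,a_k]$. Its line has impedance $(1+\mathrm j)/(10a_k)$ and rating $2a_k$.

Take $\mathcal W=[0,1]$. Assumptions 1–3 hold, since $2|z_e|\bar S_e<3/4$ on every line. When the generator is responsive, $\hat p^h=0$ and $\hat p^h+w^h-P_L\le0$. Hence $c^\star<\infty$.

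Let $E$ be the real power sent from the generator leaf to the hub. Its set of AC feasible values is compact and is the same in both scenarios. To see that it is nonempty, take $q=0$. The squared current on the generator line must then solve $\ell=|0.8+(1+\mathrm j)\ell/10|^2$, which has a root in $(0,1)$.

The line of leaf $k$ loses $q_k^2/(10a_k)\le a_k/10$, and the generator line loses at most $0.1$. Hence $0.8\le E\le1$.

If $E=1$, all these loss bounds are attained, so $q_k=\pm a_k$. The rating forces zero reactive export from the generator leaf, and reactive balance gives $\sum_kq_k=0.2$. Conversely, any such choice of signs gives an AC solution with $E=1$. All ratings hold, and the hub terminal magnitudes are within $\sqrt2/10$ of one. Thus $E=1$ is attainable if and only if some subset of the $a_k$ sums to $0.6$.

If $c_{ll}<c_D$, take $w^0=0$ and $w^1=1$. Then $P_G=1+E^0$, and the least reserves are $R_U=0$ and $R_D=1+E^0-E^1$. Up to a constant, the cost is
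$$(\mu+c_D+c_{ll})E^0-(c_D-c_{ll})E^1.$$
If $c_{ll}<c_U-\mu$, take $w^0=1$ and $w^1=0$. Then $P_G=E^0$, and the least reserves are $R_D=0$ and $R_U=1+E^1-E^0$. Up to a constant, the cost is
$$-(c_U-\mu-c_{ll})E^0+(c_U+c_{ll})E^1.$$
In either case, every optimum maximizes $E$ in one scenario, and so decides PARTITION. ∎

## V. Case Study

The following three systems can be checked by hand. All quantities are in per unit, and every terminal has a PFC.

### A. Reduction of the Loss Price

Consider a triangle with $z_e=0.01+0.02\mathrm j$, $\bar S_e=2$, $\gamma=0.05$, and bus voltages in $[0.95,1.05]$. Bus 3 has the fixed load $1+0.2\mathrm j$. Generators 1 and 2 have ranges $[0.2,1]$ and $[0.1,0.3]$, and each can ramp across its range. Let $c_{D1}=1$, $c_{D2}=\kappa>1$, and $c_{Ui}\le\mu_i$. The renewable output at Bus 1 lies in $[0,0.4]$, and $H\ge1$.

Assumptions 1–3 hold, and (13) gives $F_e>1.9$ on every line. Only the cut $A=\mathcal N$ can fail. It fails for $c_{ll}\le1$. For $c_{ll}>1$, its left side is at most $0.2+0.3+0.4-1<0$. Hence $c^\star=1$, whereas the rule of [1] requires $c_{ll}>\kappa$, for arbitrarily large $\kappa$.

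### B. Failure of the Reserve-Price Rule

In this system and the next, bus voltage magnitudes are one and $\gamma=0.1$. Every relaxed point has $|W_{ik}-M_{ik}|\le|z_e|\bar S_e<0.15$ and $M_{ik}\ge0.81$. Since $x_e\ge r_e$, the angle assumption of [1] holds.

Lines $(1,2)$ and $(1,3)$ have impedance $10^{-3}(1+\mathrm j)$ and ratings 2 and 100, respectively. Bus 3 has no injection. Bus 1 has real load 5 and renewable output in $[0.5,2.5]$, with $w^0=1$ and $w^1=2.5$. Generator 1 has range $[2,4]$ and zero cost. Generator 2 has range $[0,2]$ and cost $\kappa P_{G2}$. All ramping limits are one.

In any AC solution, line $(1,3)$ carries no current and the total loss is below $0.005$. The robust problem is feasible. Take $P_G=(3+\lambda,1)$, $R_D=(1,1)$, and $R_U=(0.5,0)$, where $\lambda$ is the loss incurred in sending one unit from Bus 2. For $w\le2$, keep this flow and adjust Generator 1. For $w>2$, use $p=(5-w,0)$.

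Every AC solution of the master problem satisfies $P_{G1}-1\le p_1^1\le2.505$ and $P_{G1}+P_{G2}\ge4$. Its cost is therefore at least $0.495\kappa$.

The relaxation admits $P_G=(4,0)$, $R_D=(1,0)$, and $R_U=0$, with $p^1=(3,0)$ and $\ell_{13}=500$ in Scenario 1. This costs $c_{D1}+c_{ll}/2$. For any loss and reserve prices, a large $\kappa$ thus gives a strict gap, with or without (9).

This contradicts [1, Theorem 1] as stated. Since Assumptions 1–3 hold here, it also shows that the condition $c^\star<\infty$ cannot simply be removed from the bound (18) on a sufficient loss price.

### C. Forced Reactive Export

Consider the path $1$–$2$–$3$ with a generator of range $[0,1]$ at Bus 1. Bus 2 has the fixed injection $\mathrm j$, and Bus 3 has none. Let $z_{12}=10^{-2}(1+\mathrm j)$ and $z_{23}=10^{-6}+10^{-2}\mathrm j$, with ratings 2 and 10. The network is AC feasible, since the generator can absorb the reactive power and supply the loss. Take $c_e=1.1$ and any pre-dispatch with $P_{G1}\le10^{-3}$.

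The relaxed subproblem can absorb the reactive injection by setting $\ell_{23}=100$, with no flow on line $(1,2)$. Its value is below $0.002$.

An AC solution with $|\sigma_3|>2$ costs more than 2. Otherwise $\ell_{23}\le4/0.81<5$, so $Q_{21}>0.95$. The cost is then at least $1.1\cdot10^{-2}\cdot0.95^2/1.21>0.008$.

Hence [1, Theorem 2] fails as stated, and Assumption 2 cannot be dropped from our Theorem 2.

## VI. Conclusions

Under Assumptions 1–3 and with a positive loss price, fictitious losses survive at an optimum only when a real power surplus is trapped after every generator in the affected area has reached its floor. This yields a merit-order loss price that can be computed before dispatch. When finite, it is no larger than the price proposed in [1], and its worst-case bound is also the boundary of NP-hardness. The same argument certifies AC feasibility over the whole uncertainty set through added linear constraints. Extending these results to sparse PFC placement with fixed reactive loads, and to PFCs with a limited phase range, remains open.

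## References

[1] J. Lin, V.O.K. Li, and K.-C. Leung, "Robust dispatch with power flow routing and renewables," in *Proc. IEEE SmartGridComm*, 2015.

[2] Á. Lorca and X.A. Sun, "The adaptive robust multi-period alternating current optimal power flow problem," *IEEE Trans. Power Syst.*, vol. 33, 2018.

[3] M. Farivar and S.H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Trans. Power Syst.*, vol. 28, no. 3, pp. 2554–2572, 2013.

[4] J. Lavaei, D. Tse, and B. Zhang, "Geometry of power flows and optimization in distribution networks," *IEEE Trans. Power Syst.*, vol. 29, no. 2, 2014.

[5] S. Sojoudi, S. Fattahi, and J. Lavaei, "Convexification of generalized network flow problem," *Math. Program.*, vol. 173, pp. 353–391, 2019.

[6] L. Gan and S.H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, vol. 29, no. 6, 2014.

[7] L. Gan, N. Li, U. Topcu, and S.H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.

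[8] M. Nick, R. Cherkaoui, J.-Y. Le Boudec, and M. Paolone, "An exact convex formulation of the optimal power flow in radial distribution networks including transverse components," *IEEE Trans. Autom. Control*, vol. 63, no. 3, 2018.

[9] W. Liu and M. Paolone, "Explicit convex inner approximation of TSO-DSO flexibility regions via exact second-order cone relaxation in radial networks," arXiv:2610.27897, 2026.

[10] X. Dai, "DistFlow and its conic relaxation: Regularity, monotonicity, and hybrid exactness via graph decomposition," arXiv:2610.41220, 2026.

[11] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, pp. 1073–1082, 1957.

[12] G. Larroux, M. Jacobs, and M. Paolone, "On the tightness of the second-order cone relaxation of the optimal power flow with angles recovery in meshed networks," arXiv:2602.16866, 2026.

[13] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, no. 1, 2016.
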